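# On the Ordering of Discrete-Time Laguerre Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when one discrete-time Laguerre channel is better than another. A photon counter with gain $\kappa$ and thermal noise $\lambda$ is described by $a=\lambda/\kappa$ and $b=(1+\lambda)/\kappa$. For unrestricted input intensities, the channel $(a',b')$ is a degraded version of $(a,b)$ if and only if $a\le a'$ and $b\le b'$. In contrast, $(a,b)$ is less noisy, or equivalently more capable, if and only if $ab\le a'b'$ and $b\le b'$. Under a sufficiently small peak power constraint, $ab<a'b'$ alone makes it less noisy. For unrestricted coherent-state inputs, the less noisy order is unchanged, at every block length, when the photon counters are replaced by arbitrary quantum receivers. For coherent-state signaling under an average power constraint, this gives the exact condition for zero secrecy capacity. It also gives the secrecy capacity in closed form whenever the legitimate channel is less noisy, which includes an open set of non-degraded pairs.

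## I. Introduction

A direct-detection receiver counts the photons of a laser signal together with those of the background light. When the background is a single mode of Gaussian noise, the count has a Laguerre distribution. Esmaeili and Salehi [1] use this channel to model short optical links and coherent CDMA networks. They show that it is a degraded version of the Poisson channel without dark current, so that the upper bounds of [2] apply to it.

That argument compares two members of a two-parameter family, and it raises the question of how the whole family is ordered. If one receiver collects more light while another has a better signal-to-background ratio, can either one be better for every input? The standard meanings of "better" are the degraded, less noisy and more capable orders [3]. They govern secrecy [4] and the optimality of superposition coding [5].

These orders have been studied for other optical models. In [6]–[8], they are evaluated for the continuous-time Poisson channel and its binary approximation. The composition rules of bosonic Gaussian channels are given in [9], and the degraded pure-loss wiretap channel is studied in [10]. In [11], several quantum less noisy orders are developed, and the authors ask how the order at every block length is related to the order with a quantum side system. Comparison in the presence of a quantum reference is pursued through observables and estimation in [12], [13], and [13] has examples that separate it from comparison at every block length. We know of no earlier evaluation of the less noisy order for Laguerre channels or for coherent states in thermal noise.

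In this paper, all three orders are found for Laguerre channels with unrestricted inputs. Degradation is the componentwise order on two noise parameters, and the other two orders both equal weak log-majorization of these parameters. The less noisy criterion is then extended to the optical field before detection. For example, coherent states in $\lambda$ thermal photons never reveal more about a classical message than a complex Gaussian channel of noise variance $\sqrt{\lambda(1+\lambda)}$. This variance is the largest possible, and degradation gives only $\lambda$. With a quantum side system the order collapses to degradation, so criteria that allow a quantum reference cannot give the new comparisons.

The proofs start from the known $\chi^2$ description of the less noisy order [14] and the corresponding quantum metric [15]. The new ingredient is an exact comparison of second moments along the curves $ab=\text{const}$. In the quantum case, it is carried from single inputs to mixtures by Lieb's concavity theorem and interpolation.

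Section II describes the channels, Section III states the results, and Section IV derives them. Two operator computations are left to the Appendix.

## II. System Model

Logarithms are natural. The Laguerre channel with gain $\kappa>0$ and noise $\lambda>0$ has input $x\ge0$, output $y\in\{0,1,\dots\}$ and law

$$W(y|x)=e^{-\frac{\kappa x}{1+\lambda}}\frac{\lambda^y}{(1+\lambda)^{y+1}}\sum_{j=0}^{y}\binom yj\frac1{j!}\left(\frac{\kappa x}{\lambda(1+\lambda)}\right)^j. \tag{1}$$

In [1], $\kappa=1$ for a single link and $\kappa=1/M$ for a CDMA network with $M$ users. We use the parameters

$$a=\frac{\lambda}{\kappa},\qquad b=\frac{1+\lambda}{\kappa}.$$

Let $Z$ be a standard circular complex Gaussian variable and let $T=|\sqrt x+\sqrt a\,Z|^2$. Given $T$, the output $Y$ is Poisson with mean $\kappa T$, and

$$E[e^{-sT}]=\frac1{1+as}\exp\left(-\frac{sx}{1+as}\right),\qquad s\ge0. \tag{2}$$

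Two boundary cases are included. For $a=0$ we have the Poisson channel with gain $1/b$. For $a=b$ we have the *energy detector* $Y=T$. Thus $W$ is defined whenever $0\le a\le b$ and $b>0$. We write $W_x$ for the output law at $x$, $E_x$ for its expectation, and $PW$ for the output law of an input law $P$.

The light before detection defines the *field channel* $\mathcal F$, with input $\alpha\in\mathbb C$. For $a<b$ its output is the displaced thermal state

$$\rho_\alpha=V(\sqrt\kappa\,\alpha)\,\tau\,V(\sqrt\kappa\,\alpha)^\dagger,\qquad \tau=(1-q)q^{N},\quad q=a/b.$$

Here $V(\zeta)=\exp(\zeta\hat c^\dagger-\bar\zeta\hat c)$ is the displacement operator and $N=\hat c^\dagger\hat c$. For $a=b$, $\rho_\alpha$ is the density of $\alpha+\sqrt a\,Z$, and traces mean integrals. For $\alpha\in\mathbb C^n$ we take tensor products, and we put $\rho_P=\int\rho_\alpha\,dP(\alpha)$. The output system is again called $Y$.

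If $|\alpha|^2=x$ and the phase of $\alpha$ is uniform, the output is diagonal in the number basis with entries $W(y|x)$. (For $a=b$, it is circularly symmetric and its squared modulus has law $W_x$.) Hence $W$ is equivalent to $\mathcal F$ with a phase-randomized input.

Primes refer to a second channel. We say that

- $W'$ is a *degraded* version of $W$ if it equals $W$ followed by some channel;
- $W$ is *less noisy* than $W'$ if $D(PW\|QW)\ge D(PW'\|QW')$ for all input laws $P,Q$;
- $W$ is *more capable* than $W'$ if $I(X;Y)\ge I(X;Y')$ for every input $X$.

Each property implies the next. The second is the divergence form of the requirement that $I(U;Y)\ge I(U;Y')$ for every classical variable $U$ correlated with the input. The first two definitions apply to field channels with quantum channels and quantum relative entropy.

Finally, let $Y$ be a legitimate receiver and $Y'$ an eavesdropper. As the definition of the secrecy capacity with coherent-state signaling and average power $\mathcal E>0$, we take the usual regularized expression [4], [18], [19]:

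$$\mathcal C_s(\mathcal E)=\sup_{n\ge1}\ \sup_{(U,\alpha):\,E|\alpha|^2\le n\mathcal E}\ \frac1n\big[I(U;Y^n)-I(U;Y'^n)\big],\qquad \alpha\in\mathbb C^n. \tag{3}$$

## III. Results

The results are expressed through two conditions:

$$a\le a'\quad\text{and}\quad b\le b', \tag{D}$$

$$ab\le a'b'\quad\text{and}\quad b\le b'. \tag{L}$$

### A. Photon-counting receivers

#### 1) Ordering without a peak power constraint

**Theorem 1.** *On the input set $[0,\infty)$, $W'$ is a degraded version of $W$ if and only if (D) holds. Moreover, the following are equivalent:*

1. *condition (L) holds;*
2. *$W$ is less noisy than $W'$;*
3. *$W$ is more capable than $W'$;*
4. *$I(X;Y)\ge I(X;Y')$ for every on-off input $X\in\{0,x\}$ and every $x>0$.*

For example, take $(\kappa,\lambda)=(1,1)$ and $(\kappa',\lambda')=(1/4,1/8)$, so that $(a,b)=(1,2)$ and $(a',b')=(1/2,9/2)$. The second receiver has twice the signal-to-background ratio and cannot be simulated from the first. Nevertheless, it never obtains more information.

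The unit-gain channel of [1] has parameters $(\lambda,1+\lambda)$. Comparing it with the two boundary families gives the following.

**Corollary 1.** *Let $\lambda>0$ and $\sigma_\lambda=\sqrt{\lambda(1+\lambda)}$. A Poisson channel without dark current is more capable than the unit-gain Laguerre channel exactly when its gain is at least $1/(1+\lambda)$. An energy detector is more capable exactly when its noise is at most $\sigma_\lambda$. In particular, for all peak and average powers $A$ and $\mathcal E$, the Laguerre capacity satisfies*

$$\mathcal C(A,\mathcal E)\le\min\left\{\mathcal C_{\rm P}\Big(\frac A{1+\lambda},\frac{\mathcal E}{1+\lambda}\Big),\ \mathcal C_{\rm ED}\Big(\frac A{\sigma_\lambda},\frac{\mathcal E}{\sigma_\lambda}\Big)\right\}, \tag{4}$$

*where $\mathcal C_{\rm P}$ and $\mathcal C_{\rm ED}$ are the capacities of the unit-gain Poisson channel and the unit-noise energy detector.*

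With only an average constraint and $\mathcal E\to\infty$, we have $\mathcal C_{\rm P}=\frac12\log\mathcal E+o(1)$ [2] and $\mathcal C_{\rm ED}=\frac12\log(\mathcal E/2)+o(1)$ [20]. The lower bound of [1] is $\frac12\log\frac{\mathcal E}{1+2\lambda}+o(1)$, and the upper bound there leaves a gap of $\frac12\log(1+2\lambda)$. With (4) the asymptotic gap is at most $\frac12\log\frac54$ for every $\lambda$, the worst case being $\lambda=1/3$.

#### 2) Ordering under a small peak power constraint

**Theorem 2.** *If $ab<a'b'$, there is an $A>0$, depending on the two channels, such that $W$ is less noisy than $W'$ on the input set $[0,A]$. If $ab>a'b'$, then $W$ is not more capable than $W'$ on $[0,A]$ for any $A>0$.*

Thus a pair with $ab<a'b'$ and $b>b'$ is ordered at low peak power, although it is incomparable on $[0,\infty)$.

### B. Arbitrary optical receivers

#### 1) Ordering of field channels

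**Theorem 3.** *For field channels with unrestricted inputs:*

1. *If (L) holds, then $\mathcal F^{\otimes n}$ is less noisy than $\mathcal F'^{\otimes n}$ for every $n$. If (L) fails, then $\mathcal F$ is not less noisy than $\mathcal F'$.*
2. *Condition (D) holds if and only if $\mathcal F'$ is a degraded version of $\mathcal F$. It is also equivalent to the requirement that $I(R;Y)\ge I(R;Y')$ for every input law and every quantum system $R$ prepared in a state depending on $\alpha$.*

In the terminology of [11], the regularized less noisy order on this family is (L), while the fully quantum less noisy order is (D). Taking $a=b=\sigma$ in the first part gives the following.

**Corollary 2.** *The complex Gaussian channel with noise variance $\sigma$ is less noisy than the unit-gain field channel with $\lambda>0$ thermal photons if and only if $\sigma\le\sqrt{\lambda(1+\lambda)}$. In that case it is less noisy at every block length.*

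#### 2) Secrecy capacity under an average power constraint

Let $g(t)=(1+t)\log(1+t)-t\log t$. A circular Gaussian input of power $m$ conveys the information

$$G_{a,b}(m)=g(\kappa m+\lambda)-g(\lambda)\quad(a<b),\qquad G_{a,a}(m)=\log(1+m/a).$$

**Theorem 4.** *Let $\mathcal E>0$. If (L) holds, then*

$$\mathcal C_s(\mathcal E)=G_{a,b}(\mathcal E)-G_{a',b'}(\mathcal E). \tag{5}$$

*For arbitrary parameters, $\mathcal C_s(\mathcal E)=0$ if and only if $a'b'\le ab$ and $b'\le b$.*

For incomparable pairs, the theorem shows that $\mathcal C_s$ is positive but does not give its value. That value is not always the positive part of (5). Indeed, take $(a,b)=(\lambda,1+\lambda)$ and $a'=b'=\sigma$ with $\sqrt{\lambda(1+\lambda)}<\sigma\le1/\log(1+1/\lambda)$. Since $1/\log(1+1/t)-t$ increases with $t$, the right side of (5) has a nonpositive derivative, so it is never positive. Yet $\mathcal C_s(\mathcal E)>0$.

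## IV. Derivation

We begin with unbiased estimators of $e^{-ux}$, which are generating functions of the Meixner and Laguerre polynomials. For $0\le u<1/b$, put

$$f_u(y)=\frac1{1-au}\left(\frac{1-bu}{1-au}\right)^y\quad(a<b),\qquad f_u(y)=\frac{e^{-uy/(1-au)}}{1-au}\quad(a=b).$$

When two channels are compared, $u$ ranges over $[0,u_0)$ with $u_0=\min(1/b,1/b')$.

**Lemma 1.** *We have $E_xf_u=e^{-ux}$ and*

$$E_x[f_uf_v]=K_x(u,v):=\frac1{1-ab\,uv}\exp\left(-x\,\frac{u+v-(a+b)uv}{1-ab\,uv}\right). \tag{6}$$

*Proof.* In both cases $E_xf_u=(1-au)^{-1}E[e^{-sT}]$ with $s=u/(1-au)$, which equals $e^{-ux}$ by (2). Put $w=(u+v-(a+b)uv)/(1-ab\,uv)$. Then $w\ge0$ and

$$1-aw=\frac{(1-au)(1-av)}{1-ab\,uv},\qquad 1-bw=\frac{(1-bu)(1-bv)}{1-ab\,uv}.$$

For $a=b$ we also have $\frac w{1-aw}=\frac u{1-au}+\frac v{1-av}$. Hence $w<1/b$ and $f_uf_v=f_w/(1-ab\,uv)$. Taking expectations gives (6). ∎

The first statement of the next lemma is the standard decomposition into loss and amplification [9].

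**Lemma 2.** *If (D) holds, then $\mathcal F'$ and $W'$ are degraded versions of $\mathcal F$ and $W$, respectively. If $W'$ is a degraded version of $W$, then $a\le a'$.*

*Proof.* We pass from $(a,b)$ to $(a,b')$ and then to $(a',b')$. Attenuation multiplies $\kappa$ and $\lambda$ by the same factor, so it raises $b$ at fixed $a$. If $a=b$, we instead prepare a coherent state whose amplitude is a suitable multiple of the observed one. Quantum-limited amplification multiplies $\kappa$ and $1+\lambda$ by the same factor, so it raises $a$ at fixed $b$. The endpoint $a'=b'$ is reached by heterodyne detection. All these maps commute with phase rotations, so they also degrade $W$ to $W'$.

Conversely, suppose $Y'$ is produced from $Y$. Fix $u\in(0,u_0)$ and let $h(y)=E[f'_u(Y')\mid Y=y]$. Then $0\le h\le(1-a'u)^{-1}$ and $E_x[h-f_u]=0$ for all $x$. An exponential input of mean $m$ gives a geometric output of mean $\kappa(m+a)$, as in [1], or an exponential output of mean $m+a$ when $a=b$. Varying $m$ and using uniqueness of Laplace transforms, we get $h=f_u$ almost everywhere. The essential supremum of $f_u$ is $(1-au)^{-1}$, so $a\le a'$. ∎

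The necessity of (L) comes from the two ends of a single curve.

**Lemma 3.** *Let $d(x)=D(W_0\|W_x)$. With $1/0=\infty$,*

$$\lim_{x\to\infty}\frac{d(x)}x=\frac1b,\qquad\lim_{x\to0}\frac{d(x)}{x^2}=\frac1{2ab}. \tag{7}$$

*Also $W_x\ge e^{-x/b}W_0$. If $X=0$ with probability $\epsilon$ and $X=x$ otherwise, then $I(X;Y)/\epsilon\to d(x)$ as $\epsilon\to0$.*

*Proof.* For $a=0$ we have $d(x)=x/b$, and the first two claims are immediate. Let $a>0$. Put $\tilde Y=(b-a)Y$ if $a<b$ and $\tilde Y=Y$ if $a=b$. Under $W_0$, this variable has mean $a$, variance $ab$ and an exponential tail. By (1), or by the Rice density when $a=b$, the likelihood ratio $\ell_x=dW_x/dW_0$ equals $e^{-x/b}\Lambda_x$, where

$$\Lambda_x=\sum_{j\ge0}\frac{x^j}{(ab)^j(j!)^2}\prod_{i=0}^{j-1}\big(\tilde Y-i(b-a)\big).$$

All terms are nonnegative, and $1\le\Lambda_x\le\exp\big(2\sqrt{x\tilde Y/(ab)}\big)$. This gives $W_x\ge e^{-x/b}W_0$. It also gives $x/b-2\sqrt{x/b}\le d(x)\le x/b$, and hence the first limit.

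For the second limit, write $d(x)=E_0[\ell_x-1-\log\ell_x]$. Pointwise, $(\ell_x-1)/x\to(\tilde Y-a)/(ab)$. For $x\le1$,

$$0\le\ell_x-1-\log\ell_x\le\frac{(\ell_x-1)^2}{\ell_x}\le x^2e^{1/b}(\Lambda_1+1/b)^2.$$

By dominated convergence, $d(x)/x^2\to\operatorname{Var}_0(\tilde Y)/(2a^2b^2)=1/(2ab)$.

Finally, for any $a$, we have $I(X;Y)=\epsilon d(x)-D(\epsilon W_0+(1-\epsilon)W_x\|W_x)$. The last divergence is at most $\epsilon^2\chi^2(W_0\|W_x)\le\epsilon^2e^{x/b}$. ∎

For sufficiency we use the $\chi^2$ criterion of [14] in dual form.

**Lemma 4.** *Let $\mathcal X$ be an interval of inputs. Suppose that $E_xf^2\le E'_xf'^2$ for all $x\in\mathcal X$ and all finite real combinations $f=\sum c_if_{u_i}$, $f'=\sum c_if'_{u_i}$. Then $W$ is less noisy than $W'$ on $\mathcal X$.*

*Proof.* Let $P,Q$ be laws on $\mathcal X$ and $Q_\theta=(1-\theta)Q+\theta P$. Taylor's formula, applied pointwise to the output densities, gives

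$$D(PW\|QW)=\int_0^1(1-\theta)J_\theta\,d\theta,$$

where

$$J_\theta=\int\frac{(PW-QW)^2}{Q_\theta W}=\sup_{f}\big\{2E_{PW}f-2E_{QW}f-E_{Q_\theta W}f^2\big\}.$$

For $0<\theta<1$ the expression in braces is continuous on $L^2(Q_\theta W)$. The functions $f_u$ span a dense subspace of that space, because a function orthogonal to all of them defines a finite signed measure whose Laplace transform vanishes on an interval. The same holds for $W'$, so $J'_\theta$ is a supremum over the combinations $f'$. Replacing $f'$ by $f$ preserves the linear terms by Lemma 1 and does not increase the second moment. Hence $J'_\theta\le J_\theta$. ∎

The next reduction is used for both kinds of channel. Suppose (L) holds and (D) fails. Then $a>a'$, so $ab>0$ and therefore $a'>0$. The number $b''=ab/a'$ lies in $(b,b']$, and $(a',b')$ is a degraded version of $(a',b'')$ by Lemma 2. It is therefore enough to prove the less noisy property when

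$$0<a'<a\le b<b',\qquad ab=a'b'. \tag{8}$$

Note also that (L) implies

$$a'+b'-a-b\ \ge\ \frac{(b'-a)(b'-b)}{b'}\ \ge\ 0. \tag{9}$$

*Proof of Theorem 1.* Assume (8). By (6),

$$K'_x(u,v)=K_x(u,v)\exp\left(\frac{x(a'+b'-a-b)\,uv}{1-ab\,uv}\right).$$

By (9), the exponential equals $1+\sum_{k\ge1}\gamma_k(uv)^k$ with all $\gamma_k\ge0$. Consequently

$$E'_xf'^2-E_xf^2=\sum_{k\ge1}\gamma_k\,E_x\Big(\sum_ic_iu_i^kf_{u_i}\Big)^2\ge0,$$

and Lemma 4 proves $1\Rightarrow2$. The implications $2\Rightarrow3\Rightarrow4$ are immediate. By Lemma 3, statement 4 gives $d(x)\ge d'(x)$ for all $x$, and (7) then gives (L).

If $W'$ is a degraded version of $W$, then (L) holds by what was just proved, and $a\le a'$ by Lemma 2. This is (D). The converse is in Lemma 2. ∎

*Proof of Theorem 2.* The second statement follows from Lemma 3 with $x$ small. For the first, let $p=ab<p'=a'b'$. Take $f,f'$ as in Lemma 4 and put $\mu_k=\sum_ic_iu_i^k$. From $K'_0(u,v)=(1-p'uv)^{-1}$ and $W'_x\ge e^{-x/b'}W'_0$ we obtain

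$$\operatorname{Var}'_x(f')\ge e^{-x/b'}\operatorname{Var}'_0(f')=e^{-x/b'}\sum_{k\ge1}p'^k\mu_k^2. \tag{10}$$

Choose $r$ with $1/p'<r^2<1/p$; then $r>u_0$. The covariance kernel $\Gamma_x(u,v)=K_x(u,v)-e^{-x(u+v)}$ is holomorphic near the polydisc $|u|,|v|\le r$ and vanishes when $uv=0$. The maximum $\delta(x)$ of $|\Gamma_x-\Gamma_0|$ on this polydisc tends to $0$ with $x$. Cauchy's estimates and the Cauchy–Schwarz inequality give

$$\operatorname{Var}_x(f)\le\sum_{k\ge1}p^k\mu_k^2+\delta(x)\Big(\sum_{k\ge1}r^{-k}|\mu_k|\Big)^2\le\left(\frac p{p'}+\frac{\delta(x)}{p'r^2-1}\right)\sum_{k\ge1}p'^k\mu_k^2.$$

On some interval $[0,A]$, independent of $f$, the last factor in parentheses is at most $e^{-x/b'}$. Since $f$ and $f'$ have equal means, (10) and Lemma 4 finish the proof. ∎

We now turn to field channels, where the second moment has a family of noncommutative versions. For a positive trace-class operator $\rho$ with eigenvalues $p_i$ and a bounded operator $B$, put

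$$\|B\|_{t,\rho}^2=\operatorname{tr}\big[\rho^{1-t}B^\dagger\rho^tB\big]=\sum_{i,j}p_i^tp_j^{1-t}|B_{ij}|^2,\qquad\|B\|_\rho^2=\int_0^1\|B\|^2_{t,\rho}\,dt. \tag{11}$$

For a probability density $\rho$, all of these mean $\int|B|^2\rho$.

Lieb's theorem [16] states that $\|B\|_{t,\rho}^2$ is concave in $\rho$ for $0\le t\le1$. It is linear in $\rho$ for $t=0,1$. It is also trace-norm continuous, by Hölder's inequality and the bound $\|\rho^t-\omega^t\|_{1/t}\le\|\rho-\omega\|_1^t$ for Schatten norms [21]. The next two lemmas are proved in the Appendix. The first is known in finite dimension (see [15]).

**Lemma 5.** *Let $\rho_0,\rho_1$ be states with trivial kernel, or probability densities, and let $\rho_\theta=(1-\theta)\rho_0+\theta\rho_1$. Then*

$$D(\rho_1\|\rho_0)=\int_0^1(1-\theta)J_\theta\,d\theta,\qquad J_\theta=\sup_{B\ \rm bounded}\Big\{2\operatorname{Re}\operatorname{tr}[(\rho_1-\rho_0)B]-\|B\|_{\rho_\theta}^2\Big\}. \tag{12}$$

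For $\xi\in\mathbb C^n$ let $e_\xi(\alpha)=\exp(\xi\cdot\bar\alpha-\bar\xi\cdot\alpha)$, where the dot is bilinear. The estimators that replace $f_u$ are

$$F_\xi=e^{(a+b)|\xi|^2/2}\,V(\xi/\sqrt\kappa)\quad(a<b),\qquad F_\xi=e^{a|\xi|^2}e_\xi\quad(a=b).$$

**Lemma 6.** *If $a>0$, then $\operatorname{tr}[\rho_\alpha F_\xi]=e_\xi(\alpha)$ and, for $0\le t\le1$,*

$$\operatorname{tr}\big[\rho_\alpha^{1-t}F_\xi^\dagger\rho_\alpha^tF_\eta\big]=\overline{e_\xi(\alpha)}\,e_\eta(\alpha)\exp\big(a^tb^{1-t}\,\bar\xi\cdot\eta+a^{1-t}b^t\,\xi\cdot\bar\eta\big). \tag{13}$$

The two coefficients in (13) always have product $ab$. Thus, for a single input, changing $t$ has the same effect as moving the channel along a curve $ab=\text{const}$. This leads to the main inequality.

**Lemma 7.** *Assume (8). Let $Q$ be any law on $\mathbb C^n$, and let $B=\sum c_iF_{\xi_i}$ and $B'=\sum c_iF'_{\xi_i}$ be finite complex combinations. Then*

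$$\|B\|_{\rho_Q}\le\|B'\|_{\rho'_Q}.$$

*Moreover, the combinations $B'$ are dense among bounded operators in the norm $(\|\cdot\|^2_{0,\rho'_Q}+\|\cdot\|^2_{1,\rho'_Q})^{1/2}$.*

*Proof.* The state $\rho'_Q$ has positive eigenvalues $p'_i$, because $a'>0$. In its eigenbasis, let $\mathcal H'$ be the Hilbert space of matrices with squared norm $\sum(p'_i+p'_j)|C_{ij}|^2$. This is the norm in the statement, and it dominates every $\|\cdot\|_{t,\rho'_Q}$.

Suppose $C\in\mathcal H'$ is orthogonal to all displacement operators. The matrix $\big((p'_i+p'_j)C_{ij}\big)$ is a sum of two products of Hilbert–Schmidt operators, so it is trace class. Its characteristic function vanishes, so it is zero. This proves density.

By (8), there is an $s\in(0,\frac12]$ with $a=a'^{\,1-s}b'^{\,s}$ and $b=a'^{\,s}b'^{\,1-s}$. Lemma 6 gives, for every $\alpha$,

$$\|B\|_{0,\rho_\alpha}=\|B'\|_{s,\rho'_\alpha},\qquad\|B\|_{1,\rho_\alpha}=\|B'\|_{1-s,\rho'_\alpha}.$$

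We square these identities and average over $Q$. The left sides are linear in the state and the right sides are concave. By Jensen's inequality,

$$\|B\|_{0,\rho_Q}\le\|B'\|_{s,\rho'_Q},\qquad\|B\|_{1,\rho_Q}\le\|B'\|_{1-s,\rho'_Q}. \tag{14}$$

We claim that

$$\|B\|_{t,\rho_Q}\le\|B'\|_{s+t(1-2s),\rho'_Q},\qquad0\le t\le1. \tag{15}$$

If $a=b$, then $s=\frac12$ and (15) is just (14). If $a<b$, define $\mathcal H$ from $\rho_Q$ as above. By (14) and density, the map $B'\mapsto B$ extends to a bounded linear map $\mathcal H'\to\mathcal H$ that still satisfies (14).

The Stein–Weiss theorem [17] states that a linear map on finitely supported sequences which is a contraction from $\ell^2(v_k)$ to $\ell^2(w_k)$ for $k=0,1$ is a contraction from $\ell^2(v_0^{1-t}v_1^t)$ to $\ell^2(w_0^{1-t}w_1^t)$. With the weights in (11), this gives (15) for finitely supported matrices. Continuity extends it to all of $\mathcal H'$.

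Finally, $\phi(t)=\|B'\|^2_{t,\rho'_Q}$ is convex by (11). Its mean over $[s,1-s]$, or its value at $\frac12$ if $s=\frac12$, is therefore at most its mean over $[0,1]$. Squaring (15) and integrating over $t$ proves the lemma. ∎

*Proof of Theorem 3.* For the first part, assume (8) and let $P,Q$ be laws on $\mathbb C^n$. Apply Lemma 5 to the pairs $(\rho_Q,\rho_P)$ and $(\rho'_Q,\rho'_P)$. For $0<\theta<1$ and $Q_\theta=(1-\theta)Q+\theta P$,

$$|\operatorname{tr}[\rho'_PB']|^2\le\operatorname{tr}[\rho'_PB'^\dagger B']\le\theta^{-1}\|B'\|^2_{0,\rho'_{Q_\theta}},$$

and similarly for $Q$ with $1-\theta$. So the functional defining $J'_\theta$ is continuous in the norm of Lemma 7, and its supremum may be taken over the combinations $B'$.

Replacing $B'$ by $B$ preserves the linear term by Lemma 6. It does not increase the squared norm, by Lemma 7 applied to $Q_\theta$. Hence $J'_\theta\le J_\theta$, and (12) gives $D(\rho'_P\|\rho'_Q)\le D(\rho_P\|\rho_Q)$. Conversely, if $\mathcal F$ is less noisy than $\mathcal F'$, then phase-randomized inputs and Theorem 1 give (L).

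For the second part, (D) implies degradation by Lemma 2, and degradation implies $I(R;Y)\ge I(R;Y')$ by data processing. Suppose now that this inequality always holds. Taking $R$ to be the intensity of a phase-randomized on-off input gives $b\le b'$ by Theorem 1.

Next let $\alpha$ be standard circular Gaussian, and let $R$ be in the coherent state $|\epsilon\alpha\rangle$. If $a<b$, the joint state is a mixture of coherent states with Gaussian amplitudes $\big(\epsilon\alpha,\sqrt\kappa(\alpha+\sqrt a\,Z)\big)$. A beam splitter turns it into a product of thermal states. Their means are the eigenvalues of the amplitude covariance matrix:

$$\nu_1=\kappa(1+a)+O(\epsilon^2),\qquad\nu_2=\epsilon^2\kappa a/\nu_1.$$

Therefore, as $\epsilon\to0$,

$$I(R;Y)=g(\epsilon^2)+g(\kappa(1+a))-g(\nu_1)-g(\nu_2)=\frac{\epsilon^2\log(1/\epsilon^2)}{1+a}+O(\epsilon^2).$$

If $a=b$, then $I(R;Y)=g(\epsilon^2)-g\big(\epsilon^2a/(1+a)\big)$, which has the same expansion. Comparing the two channels gives $a\le a'$. ∎

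*Proof of Theorem 4.* All informations in (3) are finite by the power constraint. Assume (L). We have $I(U;Y^n)=I(\alpha;Y^n)-I(\alpha;Y^n|U)$, and Theorem 3 gives $I(\alpha;Y^n|U)\ge I(\alpha;Y'^n|U)$. So it is optimal to take $U=\alpha$.

Let $P$ have $E|\alpha|^2=nm$ with $0<m\le\mathcal E$, and let $Q$ be i.i.d. circular Gaussian of power $m$. The divergence $D(\rho_\alpha\|\rho_Q)$ is affine in $|\alpha|^2$, so it has the same mean under $P$ and $Q$. Hence

$$I(\alpha;Y^n)=nG_{a,b}(m)-D(\rho_P\|\rho_Q),$$

and likewise for $Y'$. By Theorem 3,

$$I(\alpha;Y^n)-I(\alpha;Y'^n)\le n\big[G_{a,b}(m)-G_{a',b'}(m)\big],$$

with equality for $P=Q$. Furthermore,

$$\frac{d}{dm}G_{a,b}(m)=\int_m^\infty\frac{dt}{(t+a)(t+b)},$$

and $(t+a)(t+b)\le(t+a')(t+b')$ by (L) and (9). The difference is thus largest at $m=\mathcal E$, which proves (5).

If $a'b'\le ab$ and $b'\le b$, then Theorem 3 with the channels exchanged gives $\mathcal C_s=0$. Otherwise, Theorem 1 provides an input $X\in\{0,x\}$ with $I(X;Y)>I(X;Y')$. Take $U=X$ and $n\ge x/\mathcal E$. Send intensity $X$ with a uniform phase in the first use, and zero in the others. This input is admissible in (3) and gives a positive value. ∎

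## Appendix

### A. Proof of Lemma 5

For densities, the formula is the one used in Lemma 4. For positive definite matrices, not necessarily of unit trace, define

$$D(\rho_1\|\rho_0)=\operatorname{tr}[\rho_1\log\rho_1-\rho_1\log\rho_0-\rho_1+\rho_0].$$

The function $\theta\mapsto D(\rho_\theta\|\rho_0)$ and its derivative vanish at $0$. In an eigenbasis of $\rho_\theta$, its second derivative is

$$\sum_{i,j}\frac{|(\rho_1-\rho_0)_{ij}|^2}{\int_0^1p_i^tp_j^{1-t}\,dt}.$$

Completing the square shows that this equals $J_\theta$, and Taylor's formula gives (12).

In infinite dimension, let $\Pi_k$ be finite-rank projections increasing to the identity. Lindblad [22] proved that $D(\Pi_k\rho_1\Pi_k\|\Pi_k\rho_0\Pi_k)\to D(\rho_1\|\rho_0)$. Let $J_\theta^{(k)}$ be the supremum for the compressed operators. By monotone convergence, it remains to show that $J^{(k)}_\theta\uparrow J_\theta$.

If $B=\Pi_kB\Pi_k$, then $B$ commutes with the unitary $S=2\Pi_k-1$. For every positive trace-class $\rho$, concavity gives

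$$\|B\|_\rho^2=\tfrac12\big(\|B\|_\rho^2+\|B\|_{S\rho S}^2\big)\le\|B\|^2_{(\rho+S\rho S)/2}=\|B\|^2_{\Pi_k\rho\Pi_k}.$$

Taking $\rho=\rho_\theta$ and $\rho=\Pi_{k+1}\rho_\theta\Pi_{k+1}$ shows that $J^{(k)}_\theta\le J_\theta$ and $J_\theta^{(k)}\le J_\theta^{(k+1)}$. For any bounded $B$, trace-norm continuity and dominated convergence give

$$\|\Pi_kB\Pi_k\|_{\Pi_k\rho_\theta\Pi_k}=\|B\|_{\Pi_k\rho_\theta\Pi_k}\to\|B\|_{\rho_\theta}.$$

The linear term converges as well. Hence $\lim_kJ^{(k)}_\theta\ge J_\theta$. ∎

### B. Proof of Lemma 6

Both sides factor over modes, so let $n=1$. The formula for the mean is the case $\xi=0$ of (13). For $a=b$, (13) follows from $E[e_\zeta(\sqrt a\,Z)]=e^{-a|\zeta|^2}$.

For $a<b$, let $|z)=e^{z\hat c^\dagger}|0\rangle$. These vectors satisfy

$$(z|w)=e^{\bar zw},\qquad q^{tN}|z)=|q^tz),\qquad V(\eta)|z)=e^{-|\eta|^2/2-\bar\eta z}\,|z+\eta),$$

and $\operatorname{tr}C=\pi^{-1}\int(z|C|z)\,e^{-|z|^2}d^2z$ for trace-class $C$. Therefore

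$$\begin{aligned}
&\operatorname{tr}\big[\tau^{1-t}V(\xi)^\dagger\tau^tV(\eta)\big]\\
&\quad=(1-q)\,e^{-\frac{|\xi|^2+|\eta|^2}2+q^t\bar\xi\eta}\int e^{-(1-q)|z|^2+z(q^t\bar\xi-\bar\eta)+\bar z(q\eta-q^{1-t}\xi)}\,\frac{d^2z}\pi\\
&\quad=\exp\left(-\frac{|\xi|^2+|\eta|^2}2+q^t\bar\xi\eta+\frac{(q^t\bar\xi-\bar\eta)(q\eta-q^{1-t}\xi)}{1-q}\right)\\
&\quad=\exp\Big(-\big(\lambda+\tfrac12\big)(|\xi|^2+|\eta|^2)+(1+\lambda)\big(q^t\bar\xi\eta+q^{1-t}\xi\bar\eta\big)\Big).
\end{aligned}$$

Replace $\xi,\eta$ by $\xi/\sqrt\kappa,\eta/\sqrt\kappa$. Since $(\lambda+\frac12)/\kappa=(a+b)/2$, $(1+\lambda)/\kappa=b$ and $q=a/b$, this proves (13) at $\alpha=0$. The general case follows from $V(\sqrt\kappa\,\alpha)^\dagger F_\xi V(\sqrt\kappa\,\alpha)=e_\xi(\alpha)F_\xi$. ∎
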